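# The Symmetry Coefficient of $\|\cdot\|_2^p$ Is Expressible by Radicals for Only Finitely Many Algebraic Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetry coefficient of a reference function enters the step size bound of Bregman gradient methods. For $\|\cdot\|_2^p$ it is known in closed form when $p\in\{2,3,4,6,8,10\}$, and Nilsson and Giselsson raised the question of whether such formulas exist for larger $p$. We prove that only finitely many algebraic exponents $p>1$ give a coefficient that is expressible by radicals. This remains true if polynomial equations up to any fixed degree may also be solved. The coefficient is transcendental for every irrational algebraic $p$, and we find its exact algebraic degree for all but finitely many rational $p$. We do not determine the finite exceptional sets, but we rule out radicals for every even $p\ge12$ with $p-1$ prime. Our main tool is a lower bound for heights, deduced from a theorem of Amoroso and David. It also gives Lehmer's conjecture for all numbers expressible by radicals.

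## 1 Introduction

Bregman methods replace the squared Euclidean distance by the Bregman distance $D_h$ of a reference function $h$. For an objective that is $L$-smooth relative to $h$, the analysis of the NoLips algorithm in [5] allows step sizes below $(1+\alpha(h))/L$, where $\alpha(h)$ is the *symmetry coefficient* of $h$. Powers of norms are standard reference functions, and we write
$$\alpha_p:=\alpha(\|\cdot\|_2^p),\qquad p>1.$$

The value $\alpha_4=2-\sqrt3$ appears in [5], and Kindermann [9] bounded the asymmetry for general $p$. Nilsson and Giselsson [10] showed that $\alpha_p$ does not depend on the dimension, that it equals $\alpha(\|\cdot\|_p^p)$, and that these numbers determine the coefficients of sums of powers of the Euclidean norm. They expressed $\alpha_p$ by radicals for $p=3$ and, by factoring a palindromic polynomial, for $p\in\{6,8,10\}$. They suggested that this may be infeasible for even $p\ge12$, while leaving open that the polynomial has further structure that could be exploited.

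A large degree does not settle this question, since the polynomial could factor further or have a solvable Galois group. We exclude both possibilities, up to finitely many exponents. These are our **main contributions:**

- **C1** In Theorem 4.1 we prove that $\alpha_p$ is expressible by radicals for only finitely many algebraic $p>1$, even if equations up to a fixed degree may be solved as well. For irrational algebraic $p$, the number $\alpha_p$ is transcendental (Corollary 2.1).
- **C2** In Theorem 4.2 we prove that $\alpha_p$ is not expressible by radicals when $p\ge12$ and $p-1$ is prime. This includes $p=12$, the first even case left open in [10].
- **C3** In Theorem 5.1 we determine the degree of $\alpha_p$ over $\mathbb Q$ for all but finitely many rational $p$.

The finite set in C1 contains the exponents in Table 1, their conjugates, and $p=2$. We do not prove that it contains nothing else. In particular, the question in [10] about even $p\ge12$ stays open for finitely many $p$, all with $p-1$ composite.

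| Degree of the reduced equation | Exponents $p>2$ |
|---|---|
|1|$4,\ 6$|
|2|$3,\ 8/3,\ 10/3$|
|3|$8,\ 10,\ 5/2,\ 12/5,\ 14/5$|
|4|$5,\ 7/3,\ 14/3,\ 16/7,\ 18/7$|

**Table 1:** Exponents for which $\alpha_p$ is expressible by radicals. See Appendix A.

The obstruction behind C1 is that the field $\mathbb Q(\alpha_p)$ has a generator of very small height. Amoroso and David [1] deduced Lehmer's conjecture from their multidimensional height bound for numbers whose Galois group has order polynomial in the degree. Amoroso and Masser [2] obtained an almost constant lower bound for the height of generators of Galois extensions. A solvable Galois group, however, can have exponential order. We adapt their arguments by working inside one block of conjugates, which gives a further **main contribution:**

- **C4** In Theorem 3.1 we prove that a nondegenerate number of degree $D$ that is expressible by radicals has height at least $c_\varepsilon D^{-\varepsilon}$. Lehmer's conjecture for all numbers expressible by radicals follows (Corollary 3.1).

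The proof of C3 compares Newton polygons with an upper bound for the discriminant of a factor. This strategy is due to Borisov [7], who used it to prove irreducibility for almost all members of a family derived from trinomials. Repeated prime factors of the exponents are the obstacle in that approach. We control them by a height estimate (Lemma 5.2), which is why only finitely many exceptions remain.

### 1.1 Outline

Section 2 derives an equation for $\alpha_p$ and studies its roots. Section 3 proves C4 and does not involve the symmetry coefficient. Section 4 proves C1 and C2. Section 5 proves C3 and depends only on Section 2.

### 1.2 Notation and Definitions

For a differentiable and strictly convex $h:\mathbb R^n\to\mathbb R$, let
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad \alpha(h)=\inf_{x\ne y}\frac{D_h(x,y)}{D_h(y,x)}.$$

Let $\nu\ge1$ be an integer. A complex number is *$\nu$-radical* if it lies in a field obtained from $\mathbb Q$ in finitely many steps, each adjoining either a radical or an element of degree at most $\nu$. Thus $1$-radical means expressible by radicals, with complex radicals allowed. If a number is $\nu$-radical, then each composition factor of its Galois group is cyclic or has order at most $\nu!$. This property of finite groups passes to subgroups and quotients.

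An algebraic number $\beta\neq0$ is *nondegenerate* if neither $\beta$ nor any quotient of two distinct conjugates of $\beta$ is a root of unity.

The letter $\ell$ denotes a prime, and $w$ ranges over the primes and $\infty$. We fix extensions of the usual absolute values $|\cdot|_w$ to $\overline{\mathbb Q}$ and write $|\cdot|_\ell=\ell^{-v_\ell(\cdot)}$. We put $t^+=\max\{t,0\}$, and $\operatorname{avg}$ denotes the average over conjugates. The Weil height of $\beta\ne0$ is
$$\operatorname{ht}(\beta)=\sum_w\operatorname{avg}\,(\log|\beta|_w)^+=\frac12\sum_w\operatorname{avg}\,\bigl|\log|\beta|_w\bigr|.$$
We use the following standard facts [6, Chapter 1].

- The height is subadditive on products, and $\operatorname{ht}(\beta^j)=|j|\operatorname{ht}(\beta)$.
- The maps $\beta\mapsto\beta\pm1$ and $\beta\mapsto(\beta-1)/(\beta+1)$ change the height by at most $\log2$.
- The heights of the roots of a nonzero integer polynomial $\sum_j c_jz^j$ sum to at most $\log\sum_j|c_j|$.
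- For $\beta\ne0$,
$$\sum_\ell\operatorname{avg}\,v_\ell(\beta)^+\log\ell\le\operatorname{ht}(\beta).\tag{1}$$

## 2 Preliminaries

We start from the following result [10, Sections 4 and 5]. If $1/p+1/q=1$, then $\alpha_p=\alpha_q$. If $p>2$, then
$$\alpha_p=\min_{0<u<1}\frac{(p-1)u^p+pu^{p-1}+1}{u^p+pu+p-1},\tag{2}$$
and the minimizer is the unique root in $(0,1)$ of
$$g_p(u)=u^{2(p-1)}-(p-1)^2u^p-2p(p-2)u^{p-1}-(p-1)^2u^{p-2}+1.$$

**Proposition 2.1:** *Let $p>1$, $p\ne2$, and $\tau=|1-2/p|$. Then $\alpha=\alpha_p$ is the unique solution in $(0,1)$ of*
$$\frac{1-\alpha}{1+\alpha}\cdot\frac{1-\alpha^{1/\tau}}{1+\alpha^{1/\tau}}=\tau.\tag{3}$$

*Proof.* Conjugate exponents have the same $\tau$, so suppose that $p>2$ and put $n=p-1$. Since $g_p(u)=(u^n+1)^2-n^2u^{n-1}(u+1)^2$, the minimizer satisfies
$$u^n+1=nu^{(n-1)/2}(u+1).$$
At a stationary point, the quotient in (2) equals the quotient of the derivatives. Hence
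$$\alpha=\frac{nu^{n-1}(u+1)}{u^n+1}=u^{(n-1)/2},\qquad \alpha^{1/\tau}=u^{(n+1)/2}.$$
The equation for $u$ now reads $1+\alpha^{1+1/\tau}=n(\alpha+\alpha^{1/\tau})$, which is (3). The left side of (3) is strictly decreasing in $\alpha$. ∎

**Corollary 2.1:** *If $p>1$ is algebraic and irrational, then $\alpha_p$ is transcendental.*

*Proof.* If $\alpha_p$ were algebraic, then so would be $\alpha_p^{1/\tau}$, by (3). By the Gelfond–Schneider theorem [4], an irrational algebraic power of an algebraic number other than $0$ and $1$ is transcendental. ∎

For rational $p\ne2$, we use the following notation throughout:
$$|1-2/p|=c/d\ \text{ in lowest terms},\qquad a=d+c,\qquad b=d-c.$$
Thus $1\le c<d$, and each value of $a$ arises from finitely many $p$. Define the palindromic polynomial
$$\begin{aligned}F(z)&=b(z^a+1)-az^c(z^b+1)\\&=d(z^c-1)(z^d-1)-c(z^c+1)(z^d+1).\end{aligned}\tag{4}$$
By Proposition 2.1, it has a unique real root $z_0>1$, and $\alpha_p=z_0^{-c}$. By (4), $z_0^d\in\mathbb Q(z_0^c)$. Since $c$ and $d$ are coprime,
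$$\mathbb Q(\alpha_p)=\mathbb Q(z_0).\tag{5}$$

We call the roots of $F$ other than $-1$ *nontrivial*. Set
$$\mu=\begin{cases}0&\text{if $c$ and $d$ are odd,}\\1&\text{if $d$ is even,}\\3&\text{if $c$ is even,}\end{cases}\qquad F_0(z)=\frac{F(z)}{(z+1)^\mu}.$$

**Lemma 2.1:**

1. *$F_0$ is an integer polynomial with $F_0(-1)\ne0$. We have $|F_0(-1)|=2ab$ if $\mu=1$, and $|F_0(-1)|=abcd/6$ if $\mu=3$.*
2. *Every nontrivial root $z$ is simple and satisfies $z^a,z^b\ne-1$ and $z^c,z^d\ne\pm1$.*
3. *Every root $z\ne z_0$ satisfies $|z|<z_0$. In particular, $z_0$ is nondegenerate.*

*Proof.* (1) If $c$ and $d$ are odd, then $F(-1)=4d$. If $d$ is even, then $F(-1)=0$ and $F'(-1)=2ab$. If $c$ is even, then
$$F(-e^s)=-(e^{cs}+1)(e^{ds}+1)\Bigl(d\tanh\frac{cs}2-c\tanh\frac{ds}2\Bigr)=-\frac{abcd}{6}s^3+O(s^4).$$

(2) At a root of $F$, the equalities $z^a=-1$ and $z^b=-1$ are equivalent, and so are $z^c=\pm1$ and $z^d=\mp1$. Each of these gives $z^{2c}=z^{2d}=1$, and hence $z=\pm1$. Since $F(1)=-4c$, the root is $-1$. Simplicity follows from the identity
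$$2zF'(z)-aF(z)=ab\,(z^c-1)(z^d+1).\tag{6}$$

(3) If $z$ is a root with $|z|>1$, then
$$\frac cd=\left|\frac{z^c-1}{z^c+1}\right|\left|\frac{z^d-1}{z^d+1}\right|\ge\frac{|z|^c-1}{|z|^c+1}\cdot\frac{|z|^d-1}{|z|^d+1}.$$
Thus $|z|\le z_0$. Equality requires that $z^c$ and $z^d$ be positive, which gives $z=z_0$. If a quotient of distinct conjugates of $z_0$ were a root of unity, then applying an automorphism would produce a second root of modulus $z_0$. ∎

**Lemma 2.2:** *There are numbers $r_w\ge0$ with $\sum_wr_w\le\log(2a)/c$ such that $\bigl|\log|z|_w\bigr|\le r_w$ for every root $z$ of $F$. Moreover,*
$$2c\operatorname{ht}(z)\le\log(2a),\qquad a\operatorname{ht}(z)\le2\log(4a).\tag{7}$$

*Proof.* If $v_\ell(b/a)\le0$, then all roots are $\ell$-adic units. Otherwise, the Newton polygon of $F=bz^a-az^d-az^c+b$ shows that
$$v_\ell(z)\in\{0,\ \pm v_\ell(b/a)/c\}.\tag{8}$$
Take $r_\ell=v_\ell(b/a)^+\log\ell/c$. These numbers sum to at most $(\log b)/c$. Since $bz_0^a<2az_0^d$ and $F$ is palindromic, we may take $r_\infty=\log(2a/b)/c$. This proves the first claim and the first inequality in (7).

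For a nontrivial root, comparing heights in
$$\frac{z^d-1}{z^d+1}=\frac cd\cdot\frac{z^c+1}{z^c-1}$$
gives $b\operatorname{ht}(z)\le\log(4d)$. Since $a=b+2c$, the second inequality follows. ∎

## 3 Heights of Numbers Expressible by Radicals

We use two published results.

**Theorem A** (Amoroso and David [1, Théorème 1.6]): *For each $s\ge1$ there are $c_s,\kappa_s>0$ such that multiplicatively independent elements $\beta_1,\dots,\beta_s$ of a number field of degree $D$ satisfy*
$$\operatorname{ht}(\beta_1)\cdots\operatorname{ht}(\beta_s)\ge c_sD^{-1}(\log3D)^{-\kappa_s}.$$

**Theorem B** (Babai, Cameron and Pálfy [3]): *For each $\nu$ there is $C_\nu$ such that a primitive permutation group of degree $q$, whose nonabelian composition factors have order at most $\nu!$, has order at most $q^{C_\nu}$.*

**Theorem 3.1:** *For each $\nu\ge1$ and $\varepsilon>0$ there is $c_{\nu,\varepsilon}>0$ such that every nondegenerate $\nu$-radical number $\beta$ of degree $D$ satisfies*
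$$\operatorname{ht}(\beta)\ge c_{\nu,\varepsilon}D^{-\varepsilon}.$$

*Proof.* Fix an integer $s\ge(C_\nu+2)/\varepsilon$ and put $R=3^{s^2}$. If $D\le R$, it suffices to apply Theorem A to $\beta$ alone. Suppose that $D>R$.

Let $\Gamma$ be the Galois group of the minimal polynomial of $\beta$. Choose a maximal chain of subgroups $H_0<H_1<\dots<H_t=\Gamma$, starting from the stabilizer of $\beta$. The orbits $B_j=H_j\beta$ are blocks of $\Gamma$. Let $j\ge1$ be the first index with $|B_j|>R$.

We first find independent numbers in $B_j$. The multiplicative group generated by $B_j$, taken modulo roots of unity, is a lattice of some rank $r$ on which $H_j$ acts. By nondegeneracy, the elements of $B_j$ remain distinct in this lattice. The image of $H_j$ in $GL_r(\mathbb Z)$ therefore has more than $R$ elements. A finite subgroup of $GL_r(\mathbb Z)$ injects into $GL_r(\mathbb F_3)$, so $r>s$. Hence $B_j$ contains multiplicatively independent numbers $\beta_1,\dots,\beta_s$.

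Next, we bound the degree of the field they generate. The group $H_j$ has index at most $D$ in $\Gamma$. It acts primitively on the translates of $B_{j-1}$ inside $B_j$, of which there are at most $D$. By Theorem B, the kernel of this action has index at most $D^{C_\nu+1}$ in $\Gamma$. Under the kernel, each $\beta_i$ has an orbit of size at most $|B_{j-1}|\le R$. Consequently,
$$[\mathbb Q(\beta_1,\dots,\beta_s):\mathbb Q]\le R^sD^{C_\nu+1}.$$

All the $\beta_i$ have the same height as $\beta$. Theorem A gives $\operatorname{ht}(\beta)^s\ge c'D^{-C_\nu-2}$, where $c'>0$ depends only on $s$ and $\nu$. Taking $s$th roots finishes the proof. ∎

The numbers $2^{1/D}$ show that nondegeneracy cannot be dropped. Without it, we still obtain the bound conjectured by Lehmer.

**Corollary 3.1:** *If $\beta\ne0$ is a $\nu$-radical number of degree $D$ that is not a root of unity, then $D\operatorname{ht}(\beta)\ge c_{\nu,1}$.*

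*Proof.* Call two conjugates equivalent if their quotient is a root of unity. All classes have the same size $t$. The product $\beta'$ over the class of $\beta$ is $\beta^t$ times a root of unity, and its conjugates are the products over the $D/t$ classes. Thus $\beta'$ is nondegenerate and $\nu$-radical, with degree $D/t$ and height $t\operatorname{ht}(\beta)$. Apply Theorem 3.1 to $\beta'$ with $\varepsilon=1$. ∎

## 4 The Symmetry Coefficient and Radicals

We can now prove C1.

**Theorem 4.1:** *Let $\nu\ge1$. There are only finitely many algebraic $p>1$ for which $\alpha_p$ is $\nu$-radical. In particular, $\alpha_p$ is expressible by radicals for only finitely many algebraic $p>1$.*

*Proof.* By Corollary 2.1, we need only consider rational $p\ne2$. If $\alpha_p$ is $\nu$-radical, then so is $z_0$, by (5). The number $z_0$ has degree at most $a$, and it is nondegenerate by Lemma 2.1. Theorem 3.1 and (7) give
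$$c_{\nu,1/2}\,a^{-1/2}\le\operatorname{ht}(z_0)\le\frac{2\log(4a)}a.$$
This bounds $a$ in terms of $\nu$. ∎

Theorem 4.1 does not decide any particular small exponent. The next result does, by a different argument.

**Theorem 4.2:** *If $p\ge12$ and $p-1$ is prime, then $\alpha_p$ is not expressible by radicals.*

*Proof.* Here $a=p-1$, $b=1$, $c=(a-1)/2\ge5$ and $d=c+1$. We have $F\equiv(z+1)^a$ modulo $a$, and $a$ divides $F_0(-1)$ exactly once. Thus $F_0(x-1)$ is Eisenstein at $a$. The field $M=\mathbb Q(z_0+z_0^{-1})$ therefore has degree $N=(a-\mu)/2$, and it is totally and tamely ramified at $a$. Note that $N$ is the odd number among $c$ and $c-1$.

The field $M$ has exactly one real embedding. Indeed, the nontrivial roots satisfy
$$\sum_{|j|\le c}(-z)^j=(-1)^ca.$$
For $z\ne-1$, the left side has modulus less than $a$ on the unit circle, and it exceeds $a$ on the negative axis. So $z+z^{-1}$ is real only for $z=z_0^{\pm1}$.

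We claim that, for every prime $\ell\ne a$, the reduction of $F$ modulo $\ell$ has at least $c-1$ simple roots other than $\pm1$.

- If $\ell\mid d$, take the roots of $z^c+1$ other than $\pm1$, using (4).
- If $\ell\mid c$, take the roots of $z^d-1$ other than $\pm1$.
- If $\ell\nmid acd$, then $\ell$ is odd. By (4) and (6), only $-1$ can be a multiple root. Since $F_0(\pm1)$ are units, all roots of $F_0$ qualify.

These roots lift to unramified extensions of $\mathbb Q_\ell$. Hence an inertia group at $\ell$ fixes at least $(c-1)/2>N/3$ embeddings of $M$.

Suppose that $\alpha_p$ is expressible by radicals. Let $K\ne\mathbb Q$ be a minimal subfield of $M$, of degree $q$. The Galois group $\Gamma$ of its normal closure is primitive and solvable. It is therefore a group of affine maps of $\mathbb F_r^{\,f}$, where $q=r^f$ and $r$ is an odd prime [8, Chapter 4].

A nonidentity element of $\Gamma$ fixes at most $q/3$ points. By the claim, inertia at $\ell\ne a$ fixes more than $q/3$ embeddings of $K$, so it is trivial. Since $\mathbb Q$ has no proper extension unramified at all primes, $\Gamma$ is generated by the inertia groups at $a$. Each of these is generated by a $q$-cycle.

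If $f\ge2$, then an element of $r$-power order in $GL_{f+1}(\mathbb F_r)$ has order at most $r^{f-1}$, because it is unipotent and $r^{f-1}\ge f+1$. So $f=1$, the $q$-cycles are translations, and $\Gamma$ is cyclic of odd order. Thus $K$ has $q\ge3$ real embeddings. As $[M:K]$ is odd, each extends to a real embedding of $M$, which is a contradiction. ∎

## 5 The Degree of the Symmetry Coefficient

This section proves C3. We show that the conjugates of any nontrivial root are close to each other at the primes dividing $abcd$ (Lemmas 5.1 and 5.2). By the product formula, this is possible only if there are many conjugates (Lemma 5.3).

Let the label $e$ range over $a,b,c,d$, and put $\epsilon_c=1$ and $\epsilon_a=\epsilon_b=\epsilon_d=-1$. By (4),
$$F=U_e\cdot(z^e-\epsilon_e)+eR_e,\tag{9}$$
with the following polynomials.

| $e$ | $U_e$ | $R_e$ |
|---|---|---|
|$a$|$b$|$-z^c(z^b+1)$|
|$b$|$-az^c$|$z^a+1$|
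|$c$|$d(z^d-1)$|$-(z^c+1)(z^d+1)$|
|$d$|$-c(z^c+1)$|$(z^c-1)(z^d-1)$|

We *attach* each prime $\ell\mid abcd$ to the label $e$ for which $k_\ell=v_\ell(e)$ is largest. This label is unique. Indeed, the only possible shared prime is $2$, which may divide both $a$ and $b$, and then exactly one of them is divisible by $4$.

A nontrivial root $z$ is *clustered at $\ell$* if $v_\ell(z^e-\epsilon_e)>0$. In that case, put
$$\delta_\ell(z)=\sum_{z'\ne z}v_\ell(z-z')^+,$$
where $z'$ runs over the conjugates of $z$ over $\mathbb Q$. Otherwise, put $\delta_\ell(z)=0$.

**Lemma 5.1:** *Let $\ell$ be attached to $e$, let $k=k_\ell$, and let $z$ be clustered at $\ell$. There is an integer $t$ with $0\le t<k$ such that*

1. *$\delta_\ell(z)\ge k-t-4/\ell$;*
2. *for $1\le j\le t$, the number $z^{e/\ell^j}-\epsilon_e$ is nonzero and has valuation at least $(t-j+1)/2$.*

*Proof.* Write $v=v_\ell$. If $\ell=2$ and $k\le2$, take $t=0$. We exclude this case from now on. Let $\zeta$ be the root of unity of order prime to $\ell$ that is congruent to $z$. We work in $\mathbb Z_\ell[\zeta][[x]]$, noting that $\mathbb Q_\ell(\zeta)$ is unramified.

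*The case $\ell=2$, $e\ne c$.* Substitute $-\zeta(1+x)$ in (9). Up to a factor without zeros in the open unit disc, this gives
$$x^\sigma\bigl((1+x)^e+1\bigr)+2^{k-1}r(x),$$
where $r$ is an integral power series. Here $\sigma=1$ if $e=d$ and $\zeta=1$, and $\sigma=0$ otherwise. If $\sigma=1$, then $F(-1)=0$, so we may divide by $x$.

The resulting series has Weierstrass degree $2^k$ and a constant term of valuation one. Its zeros in the disc are therefore conjugate. Its derivative is divisible by $2^{k-1}$, so $\delta_2(z)\ge k-1$. Take $t=0$.

*The remaining cases.* Now $\zeta^e=\epsilon_e=\epsilon_e^\ell$. Write $z=\zeta(1+\pi)$. By the table, $U_e(\zeta(1+x))$ is a unit times $x^\sigma$ with $\sigma\in\{0,1\}$. So $F(\zeta(1+x))$ is a unit times
$$f(x)=x^\sigma\bigl((1+x)^e-1\bigr)+\ell^kr(x),\tag{10}$$
with $r$ integral.

Put $i_0=1$ if $\ell$ is odd, and $i_0=2$ if $\ell=2$. Since $v\binom en=k-v(n)$ for $1\le n\le\ell^k$, the Newton polygon of $f$ has the consecutive vertices
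$$(\sigma+\ell^i,\ k-i),\qquad i_0\le i\le k.$$
For $i>i_0$, there are thus $\ell^i-\ell^{i-1}$ zeros of valuation $1/(\ell^i-\ell^{i-1})$, and they are conjugate. We say that they have *level $i$*. The other $\sigma+\ell^{i_0}$ zeros in the disc have valuation at least $1/(\ell+1)$, and we give them level $i_0$. Let $i$ be the level of $\pi$, and put $t=k-i$.

(1) Suppose that $i>i_0$. From (10) and $f(\pi)=0$, we get $v(f'(\pi))\ge k-v(\pi)$. Also, $v(f'(\pi))$ is the sum of $v(\pi-\pi')$ over the other zeros $\pi'$ in the disc. Each higher level contributes $1$ to this sum, and the lower levels together contribute $(\sigma+\ell^{i-1})v(\pi)$. The remaining zeros are conjugate to $\pi$, so
$$\delta_\ell(z)\ge i-\frac{2+\ell^{i-1}}{\ell^i-\ell^{i-1}}\ge i-\frac4\ell.$$

Suppose instead that $i=i_0$. For $\ell\le3$ there is nothing to prove, so let $\ell\ge5$. The number $R_e(\zeta)$ is a unit or zero. If it is a unit, then $v(f(0))=k$. If it is zero, then $\zeta=-1$ by Lemma 2.1(2), and $v(F_0(-1))=k$ by Lemma 2.1(1). For $\mu=1$, this uses that $(-1)^e=\epsilon_e$ forces $e\in\{a,b\}$.

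In both cases, the first nonzero coefficient of $f$ has valuation $k$ and index at most $3$. The nonzero zeros of level $1$ therefore correspond to one side of the polygon, of height $1$ and length $n\ge\ell-3$. They are conjugate and have valuation $1/n$. Hence $\delta_\ell(z)\ge1-1/n\ge1-4/\ell$.

(2) The number is nonzero because $z^e\ne\epsilon_e$. We have $\zeta^{e/\ell^j}=\epsilon_e$ and $v(\pi)\ge1/(2\ell^i)$. The binomial expansion gives
$$v\bigl((1+\pi)^{e/\ell^j}-1\bigr)\ge\min_{0\le s\le k-j}\Bigl(k-j-s+\tfrac12\ell^{s-i}\Bigr)\ge\frac{k-j-i+1}2,$$
since $\ell^{s-i}\ge1+s-i$ for every integer $s$. ∎

For the rest of the section, put $\Lambda=\log a$. All asymptotic statements refer to $a\to\infty$ and are uniform in $c$, $d$ and the root. For a nontrivial root $z$, define
$$E(z)=\sum_{\ell\mid abcd}\operatorname{avg}\,\delta_\ell(z)\log\ell.$$

**Lemma 5.2:** *Every nontrivial root $z$ satisfies*
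$$E(z)\ge\sum_{e\in\{a,b,c,d\}}\bigl(\log e-(a-e)\operatorname{ht}(z)\bigr)^+-o(\Lambda).$$

*Proof.* Let $s_\ell$ be the proportion of conjugates of $z$ that are clustered at $\ell$. We first show that
$$\sum_{\ell\text{ attached to }e}(1-s_\ell)k_\ell\log\ell\le(a-e)\operatorname{ht}(z)+\log2.\tag{11}$$

- For $e=a$, every root is clustered, since $F/b\equiv z^a+1$ modulo $\ell$.
- For $e=b$, the roots that are units are clustered. By (8), the others satisfy $c|v_\ell(z)|=v_\ell(b/a)$. This equals $k_\ell$ for odd $\ell$ and $k_\ell-1$ for $\ell=2$. Now use $a-b=2c$.
- For $e=c$, a root that is not clustered has $v_\ell(z^d-1)\ge k_\ell$, by (9). Apply (1) to $z^d-1$.
- For $e=d$, the same argument applies to $z^c+1$.

The numbers $k_\ell\log\ell$ for the primes attached to $e$ sum to at least $\log(e/2)$. Thus (11) gives
$$\sum_\ell s_\ell k_\ell\log\ell\ge\sum_e\bigl(\log e-(a-e)\operatorname{ht}(z)\bigr)^+-O(1).$$

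Let $\bar t_\ell$ be the average over the conjugates of the integer $t$ in Lemma 5.1, with $t=0$ for those that are not clustered. Then
$$E(z)\ge\sum_{\ell\mid abcd}(s_\ell k_\ell-\bar t_\ell-4/\ell)\log\ell.$$
There are $O(\Lambda/\log\Lambda)$ primes dividing $abcd$, so the terms $4/\ell$ contribute $o(\Lambda)$. It remains to show that $\sum_\ell\bar t_\ell\log\ell=o(\Lambda)$.

Let $j\ge1$. A conjugate $z'$ with $t\ge j$ satisfies $t\le j-1+2v_\ell(z'^{\,e/\ell^j}-\epsilon_e)$, by Lemma 5.1(2). If there is such a conjugate, then (1) and (7) give
$$\bar t_\ell\log\ell\le(j-1)\log\ell+O(\Lambda/\ell^j+1).$$
If there is none, this inequality is immediate. Taking first $j=1$, and then $j$ with $\ell^{j-1}\le\Lambda<\ell^j$, we obtain
$$\bar t_\ell\log\ell=O\bigl(\min\{\Lambda/\ell+1,\ \log\Lambda\}\bigr).$$

The primes $\ell\le\Lambda/\log\Lambda$ contribute $O(\Lambda/\log\Lambda)$, by Chebyshev's bound. The primes $\ell>\Lambda$ contribute $O(1)$ each, and hence $O(\Lambda/\log\Lambda)$ in total. The primes in between contribute $O(\Lambda\log\log\Lambda/\log\Lambda)$, by Mertens' theorem. ∎

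**Lemma 5.3:** *A nontrivial root $z$ of degree $m$ satisfies*
$$E(z)\le\log m+m\min\Bigl\{2\operatorname{ht}(z),\ \frac{\log(2a)}{2c}\Bigr\}.$$

*Proof.* Order the conjugates so that $|z_1|\le\dots\le|z_m|$. We use Remak's inequality [11],
$$\prod_{i<j}|1-z_i/z_j|^2\le m^m.$$
To verify it, note that $\prod_{i<j}(1-z_i/z_j)$ is a polynomial in the ratios $z_i/z_{i+1}$. The maximum principle reduces the claim to the case where all ratios have modulus one. There it is Hadamard's inequality for the Vandermonde determinant.

Put $\rho_{i,w}=\log|z_i|_w$, and apply the product formula to the nonzero rational number $\prod_{i\ne j}(z_i-z_j)$. Using Remak's inequality at $\infty$, the ultrametric inequality at the primes, and the fact that clustered roots are units, we get
$$\begin{aligned}mE(z)&\le m\log m+\sum_w\sum_{i\ne j}\max\{\rho_{i,w},\rho_{j,w}\}\\&=m\log m+\frac12\sum_w\sum_{i,j}|\rho_{i,w}-\rho_{j,w}|.\end{aligned}$$
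The equality uses $\sum_w\sum_i\rho_{i,w}=0$.

By the triangle inequality, the last term is at most $2m^2\operatorname{ht}(z)$. Also, the convex function $\sum_{i,j}|\rho_i-\rho_j|$ is at most $m^2r_w$ on $[-r_w,r_w]^m$, as one checks at the vertices. Lemma 2.2 then gives the second bound. ∎

**Theorem 5.1:** *For all but finitely many rational $p>1$, the polynomial $F_0$ is irreducible over $\mathbb Q$, and*
$$[\mathbb Q(\alpha_p):\mathbb Q]=c+d-\mu.$$

*Proof.* Let $z$ be a nontrivial root of degree $m\le a$. We show that $m>a/2$ when $a$ is large.

First, keep only the terms $e=a$ and $e=d$ in Lemma 5.2. Since $d>a/2$, the first inequality in (7) gives $E(z)\ge\frac32\Lambda-o(\Lambda)$. Lemma 5.3 and the second inequality in (7) give $E(z)\le\Lambda+4m\log(4a)/a$. Hence $m\ge a/9$ for large $a$.

Next, we sharpen the height bound. At the primes attached to $a$, every nontrivial root $z'$ satisfies $v_\ell(z'^{\,a}+1)\ge v_\ell(a/b)$. So (1) gives
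$$\operatorname{ht}(z')\ge\frac{\Lambda-\log4}{a}.$$
There are at least $a-3$ nontrivial roots, and their heights sum to at most $\log(4a)$. Their total excess over this lower bound is therefore $O(1)$. Since $z$ has at least $a/9$ conjugates,
$$a\operatorname{ht}(z)\le\Lambda+O(1).\tag{12}$$

By (12), the term for $e$ in Lemma 5.2 is at least $(e/a)\Lambda-O(\log\Lambda)$. For $e\ge a/\Lambda$ this follows by substitution, and for smaller $e$ it holds because the term is nonnegative. Put $\gamma=b/a$. Then $a+b+c+d=(2+\gamma)a$ and $2c=(1-\gamma)a$. Lemmas 5.2 and 5.3, together with (12), give
$$(2+\gamma)\Lambda-o(\Lambda)\le\Lambda+\frac ma\bigl(\Lambda+O(1)\bigr)\min\Bigl\{2,\frac1{1-\gamma}\Bigr\}.$$
Therefore,
$$\frac ma\ge(1+\gamma)\max\{\tfrac12,\,1-\gamma\}-o(1)\ge\frac34-o(1).$$

For large $a$, every irreducible factor of $F_0$ thus has degree greater than $a/2$, so there is only one. The degree formula follows from (5). ∎

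**Remark 5.1:** For all sufficiently large integers $p$, the degree of $\alpha_p$ is $2(p-1)$ if $p$ is odd, $p-2$ if $4\mid p$, and $p-4$ if $p\equiv2\pmod4$. The last two numbers are the degrees of the factors of $g_p$ found in [10, Appendix A]. So for large even $p$, the factor that determines $\alpha_p$ cannot be reduced further over $\mathbb Q$.

## Appendix A: Exponents with Closed Form Expressions

The polynomial $F_0$ is palindromic of even degree. The substitution $y=z+z^{-1}$, as used in [10], reduces it to an equation of degree $(c+d-\mu)/2$. If this degree is at most four, then $z_0$ and $\alpha_p=z_0^{-c}$ are expressible by radicals. The corresponding pairs $(c,d)$ are:

- degree 1: $(1,2),(2,3)$;
- degree 2: $(1,3),(1,4),(2,5)$;
- degree 3: $(3,4),(4,5),(1,5),(1,6),(2,7)$;
- degree 4: $(3,5),(1,7),(4,7),(1,8),(2,9)$.

With $p=2d/(d-c)$, these give Table 1.

**Example A.1:** The exponent $p=5$ is not treated in [10]. Here $F(z)=2(z^8-4z^5-4z^3+1)$. If $y>2$ is the root of the quartic $y^4-4y^2-4y+2$, then
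$$\alpha_5=\Bigl(\frac{y-\sqrt{y^2-4}}2\Bigr)^3\approx0.190.$$
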